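# An Elementary Proof of the Tree-size/Rank Trade-off for Lovász-Schrijver Refutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pitassi and Segerlind proved that if a system of linear inequalities over $[0,1]^n$ has a tree-like refutation of size $S$ in $LS_0$, $LS$ or $LS_+$, then it has a refutation of rank at most $2\sqrt{2n\ln S}$ in the same system. Their proof passes to the geometric description of the matrix cuts, and relies on duality, protection matrices and Farkas' lemma.

We prove the same bound directly from the cut rule, with the same constant and with $S$ counting only lines. The proof consists of two polynomial identities and two short inductions, and it uses no outside results.

## 1 Introduction

The matrix cuts of Lovász and Schrijver [10] strengthen a linear relaxation of a zero-one program. One multiplies known inequalities by literals, and then combines the products so that the quadratic terms cancel. The resulting proof systems $LS_0$, $LS$ and $LS_+$ have two natural complexity measures. *Rank* counts rounds of cuts, and *size* counts the inequalities written down.

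Pitassi and Segerlind [11] connected the two measures by showing that a small tree-like refutation implies a refutation of low rank. Their trade-off turns linear rank bounds, such as those of [4], into exponential tree-size bounds. Such a bound had been obtained earlier for the Tseitin formulas by Kojevnikov and Itsykson [9]. Recently Sheshadri [12] proved exponential bounds for DAG-like $LS_+$ refutations of particular formulas, by a different method.

The only proof of the trade-off that we know is the original one. Its outline comes from the polynomial calculus and resolution [5, 8, 3], but two steps need additional work. The first shows that a path which lifts repeatedly on the same variable is charged for it only once. This step uses protection vectors and a lemma of Dash [6] about faces. The second turns a refutation of a restricted system into a derivation from the original system. This step uses faces again, together with Farkas' lemma. Both depend on the duality theorem of [10], which relates derivations to protection matrices. Atserias and Hakoniemi [1] identify duality as the key tool in extending the argument to Sums-of-Squares.

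### 1.1 Summary of results

We give a proof of the trade-off [11, Theorem 3.2] that needs none of this machinery. For all three systems at once, we show that a tree-like refutation of $I$ with $S$ lines implies

$$\operatorname{rank}(I)\le 2\sqrt{2n\ln S}.$$

As in [11], the system $I$ includes the bounds $0\le X_j\le 1$, and in a tree-like refutation each derived line is multiplied by at most one literal in at most one cut.

The main idea is never to substitute values for variables. To assume that certain literals are false, we allow a large multiple of their sum to be added to the inequality being derived. Multiplication by a literal $z$ then discharges the assumption that $z$ is true, by a one-line identity. This single rule handles both of the steps above. The argument involves no points, polytopes or matrices, and it does not restrict the refutation or the initial system.

Several ingredients are borrowed. The greedy induction is due to Clegg, Edmonds and Impagliazzo [5], in the form used in [8, 3]. Measuring a path by its distinct variables is the idea of Pitassi and Segerlind, and our Lemmas 3.2 and 3.4 are the counterparts of their Theorem 3.1 and of their main induction. Lifting an inequality from a face by giving the fixed variables suitable coefficients is standard in integer programming [2, 7], and it appears, justified by duality, in the proof of [11, Lemma 3.3]. Our contribution is to use this lifting as the definition of provability under a restriction, after which each step can be checked by expanding a product.

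## 2 Matrix-cut proof systems

### 2.1 Derivations

Fix $n\ge1$ and one of the systems $LS_0$, $LS$, $LS_+$. We identify the inequality $a^TX\ge b$ with the affine function $a^TX-b$, so that $0\ge1$ is the constant $-1$. A *literal* is $X_j$ or $1-X_j$, and we write $\bar z=1-z$. The initial system $I$ always contains the $2n$ literals.

In $LS_0$ the monomials $X_iX_j$ and $X_jX_i$ are distinct for $i\ne j$. None of the identities below changes the order of a product, so this case needs no separate treatment.

**Definition 2.1.** A *remainder* is a polynomial $\sum_j\lambda_j(X_j^2-X_j)$ with $\lambda_j\in\mathbb R$, plus, in $LS_+$ only, a sum of squares of affine functions. An affine function $g$ follows by a *cut* from affine functions $h_1,\dots,h_m$ if

$$g=\sum_{i=1}^m c_i\,h_iz_i+q, \tag{1}$$

where each $c_i>0$, each $z_i$ is a literal or the constant $1$, and $q$ is a remainder. The $h_i$ need not be distinct.

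Since $h=hX_1+h(1-X_1)$, allowing $z_i=1$ does not affect rank. It only lets a plain addition count as one use of a line.

**Definition 2.2.** A *derivation* from $I$ is a sequence of lines. Each is either *initial* (a member of $I$) or *derived* from earlier lines by a specified cut. An initial line has rank $0$, and the rank of a derived line is one more than the largest rank of its premises. A *refutation* is a derivation whose last line is $-1$. The least rank of this line over all refutations is $\operatorname{rank}(I)$.

**Definition 2.3.** The *graph* of a derivation has the derived lines as its vertices. For each product $h_iz_i$ in the cut (1) for $g$ such that $h_i$ is derived, it has an edge from $g$ to $h_i$ labelled $z_i$. The derivation is *tree-like* if each vertex has at most one incoming edge. Initial lines may be reused freely. We write $S_T(I)$ for the least bit size of a tree-like refutation of $I$.

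Paths in this graph are directed and may have length zero. The bit size of a derivation is at least its number of lines.

### 2.2 Derivations under a restriction

It is convenient to keep track of the quadratic polynomials that occur inside cuts.

**Definition 2.4.** Let $D_0$ be the set of nonnegative linear combinations of members of $I$. Let $D_{r+1}$ be the set of polynomials $\sum_i h_iz_i+q$, where the $h_i$ are affine members of $D_r$, the $z_i$ are literals, and $q$ is a remainder.

Each $D_r$ is a convex cone. The identity $h=hX_1+h(1-X_1)$ gives $D_0\subseteq D_1$, and hence $D_r\subseteq D_{r+1}$ for all $r$. An affine member of $D_1$ follows from $I$ by one cut. By induction, for every $r\ge1$, an affine member of $D_r$ has a derivation of rank at most $r$.

**Definition 2.5.** A *restriction* is a set $A$ of literals on distinct variables, which we think of as false. The other variables are *free*. Let $s_A=\sum_{a\in A}a$. For a polynomial $f$, we write

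$$A\vdash_r f\qquad\text{if}\qquad f+Ms_A\in D_r\ \text{ for some } M\ge0 .$$

Because $s_A\in D_0$, we may always increase $M$. The polynomials $f$ with $A\vdash_r f$ form a convex cone, which contains $D_r$ and grows with $r$. For $A=\emptyset$ this cone is $D_r$.

**Lemma 2.6.** *Let $A$ be a restriction, $h$ an affine function and $z$ a literal.*

*(a) If $z\in A$, then $A\vdash_1 hz$.*

*(b) If the variable of $z$ is free and $A\cup\{\bar z\}\vdash_r h$, then $A\vdash_{r+1}hz$.*

*Proof.* (a) The function $h$ is a constant plus a nonnegative combination of literals, and $1=X_1+(1-X_1)$. Thus $h+M\in D_0$ for large $M$, and

$$hz+Ms_A=(h+M)\,z+Ms_{A\setminus\{z\}}\in D_1 .$$

(b) Choose $M\ge 0$ with $h+Ms_A+M\bar z\in D_r$. Then

$$hz+Ms_A=(h+Ms_A+M\bar z)\,z+(Ms_A)\,\bar z-M\bar zz .$$

The first two terms on the right are affine members of $D_r$ multiplied by literals. The last is $M(X_j^2-X_j)$, where $X_j$ is the variable of $z$. So the right side lies in $D_{r+1}$. □

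## 3 Tree-size versus rank

The proof has two steps. In Subsection 3.1 we show that a line has low rank under a restriction if every surviving path from it mentions few free variables. The first lift on a variable costs one round and fixes that variable, so later lifts on it cost nothing. In Subsection 3.2 we remove the paths that mention many free variables, by repeatedly falsifying the most frequent literal.

### 3.1 Paths with few variables

**Definition 3.1.** Let $A$ be a restriction. A path is *$A$-live* if none of its labels belongs to $A$. Its *$A$-width* is the number of distinct free variables that occur in its labels.

**Lemma 3.2.** *Let $g$ be a derived line, $A$ a restriction and $k\ge0$ an integer. If every $A$-live path starting at $g$ has $A$-width at most $k$, then $A\vdash_{k+1}g$.*

*Proof.* We use induction on the position of $g$ in the derivation, for all $A$ and $k$ at once. Remainders lie in $D_1$, so it suffices to show $A\vdash_{k+1}hz$ for each product $hz$ in the cut for $g$. If $h$ is initial, then $hz\in D_1$. Otherwise there is an edge from $g$ to $h$ labelled $z$, and there are three cases.

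1. *$z\in A$.* Apply Lemma 2.6(a).

2. *$z=1$ or $\bar z\in A$.* Prefixing the edge to an $A$-live path from $h$ gives an $A$-live path from $g$ of the same width. So $A\vdash_{k+1}h$ by induction. This settles the case $z=1$. If $\bar z\in A$, write $hz=h+(-h)\bar z$ and apply Lemma 2.6(a) to the second term.

3. *The variable of $z$ is free.* The edge itself is an $A$-live path of width one, so $k\ge1$. Let $B=A\cup\{\bar z\}$. Prefixing the edge to a $B$-live path from $h$ of $B$-width $w$ gives an $A$-live path from $g$ of $A$-width $w+1$. Hence $w\le k-1$. By induction $B\vdash_k h$, and Lemma 2.6(b) gives $A\vdash_{k+1}hz$. □

### 3.2 The trade-off

**Theorem 3.3** (Pitassi and Segerlind). *Let $I$ be a system of linear inequalities in $n$ variables that includes $0\le X_j\le1$ for all $j$ and has no $0/1$ solution. In each of $LS_0$, $LS$ and $LS_+$, if $I$ has a tree-like refutation with $S$ lines, then*

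$$\operatorname{rank}(I)\le2\sqrt{2n\ln S}.$$

*In particular, $\operatorname{rank}(I)\le 2\sqrt{2n\ln S_T(I)}$.*

The theorem will follow from the next lemma by a choice of parameters.

**Lemma 3.4.** *Fix a refutation whose last line is derived, and an integer $d\ge0$. For a restriction $A$, let $W(A)$ be the number of $A$-live paths that start at the last line and have $A$-width at least $d$. For every integer $t\ge0$,*

$$W(A)<2e^{dt/2n}\quad\Longrightarrow\quad A\vdash_{d+t+1}-1 .$$

*Proof.* We use induction on the number of free variables, for all $t$ at once.

Suppose that $W(A)\le1$. Then no $A$-live path from the last line has width greater than $d$, since such a path would be counted both with and without its last edge. Lemma 3.2 gives $A\vdash_{d+1}-1$, which suffices.

Now suppose that $W(A)\ge2$. The hypothesis forces $d,t\ge1$. Each counted path carries at least $d$ distinct literals on free variables, so some such literal $z$ lies on at least $\frac d{2n}W(A)$ of these paths. Enlarging a restriction neither revives a path nor increases its width. Therefore

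$$W(A\cup\{z\})\le\Bigl(1-\frac d{2n}\Bigr)W(A)<2e^{d(t-1)/2n},\qquad W(A\cup\{\bar z\})\le W(A)<2e^{dt/2n}.$$

Both restrictions have fewer free variables than $A$, so by induction

$$A\cup\{z\}\vdash_{d+t}-1\qquad\text{and}\qquad A\cup\{\bar z\}\vdash_{d+t+1}-1 .$$

By Lemma 2.6(b), applied to $h=-1$ and the literal $\bar z$, the first statement gives $A\vdash_{d+t+1}-\bar z$. By Definition 2.5, the second gives $A\vdash_{d+t+1}-1+M\bar z$ for some $M\ge0$. Adding $M$ times the former to the latter yields $A\vdash_{d+t+1}-1$. □

*Proof of Theorem 3.3.* Let $r=\operatorname{rank}(I)$. The case $r=0$ is trivial, so assume $r\ge1$. The last line of the given refutation is then derived. Its cut has at least one premise, because a remainder is nonnegative on $\{0,1\}^n$. Thus $S\ge2$, which settles the case $r=1$.

Let $r\ge2$. No path has width greater than $n$, so Lemma 3.2 with $A=\emptyset$ and $k=n$ gives $r\le n+1$. Put $d=\lfloor r/2\rfloor-1$ and $t=\lceil r/2\rceil-1$. Then

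$$d+t+1=r-1,\qquad 4dt\ \ge\ (r-2)^2-1\ =\ r^2-(4r-3)\ \ge\ r^2-5n .$$

Since $-1\notin D_{r-1}$, Lemma 3.4 shows that $W(\emptyset)\ge2e^{dt/2n}$. In a tree-like refutation, a path from the last line is determined by its endpoint, so $S\ge W(\emptyset)$. Hence

$$\ln S\ \ge\ \ln2+\frac{dt}{2n}\ \ge\ \frac{r^2}{8n}+\ln 2-\frac58\ >\ \frac{r^2}{8n}.$$

This is the required bound. □

Tree-likeness was used only to bound the number of paths. The same proof therefore gives the following statement about arbitrary refutations.

**Corollary 3.5.** *Let $I$ be as in Theorem 3.3, with $r=\operatorname{rank}(I)\ge2$ in one of the three systems. In the graph of any refutation of $I$ in that system, more than $e^{r^2/8n}$ paths start at the last line. In particular, a tree-like refutation contains more than $e^{r^2/8n}$ cuts.*

The proof also shows why the trade-off concerns refutations. Lemma 3.2 applies to any line $g$, but the last step of Lemma 3.4 needs the product $g\bar z$ to be a multiple of $\bar z$ by a negative constant. This is consistent with [11, Theorem 3.7], which shows that the trade-off fails for derivations of arbitrary inequalities in $LS_0$ and $LS$.
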